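# A short proof of the spectral perturbation stability bound for regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalization error bounds are a common basis for choosing a kernel. Liu and Liao state such a bound for regularized least squares in terms of the spectral perturbation stability of the kernel matrix. Their argument passes through matrix perturbation and uniform stability, and it does not deliver the stated constants. We give a one-page proof of their bound, with exactly those constants, that uses neither of these tools. The difference between the risk and the empirical error is dominated by a penalized supremum. The bounded differences of this supremum follow from the range of the loss, and its expectation is bounded through the variance of a sample mean. One application of McDiarmid's inequality then gives a stronger bound, in which no spectral quantity appears.

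**Keywords** kernel methods, regularized least squares, spectral perturbation stability, bounded differences, generalization error bound

## 1 Introduction

The accuracy of a kernel method depends on its kernel, and a natural way to choose the kernel is to minimize an upper bound on the generalization error. Liu and Liao [1] propose a bound for this purpose. It is expressed through a number $\beta$ that limits how far the eigenvalues of the kernel matrix move when one example is removed. This bound, Theorem 2 of [1], is their main result and the basis of their selection criterion.

Bounds of this kind are usually derived from the stability of the algorithm. Bousquet and Elisseeff [2] combine uniform stability with McDiarmid's inequality [3]. Maurer [4] obtains a Bernstein-type refinement for regularized least squares by the entropy method. Feldman and Vondrák [5] and Bousquet et al. [6] improve the dependence on the stability parameter, and Nguyen-Cung and Nguyen [7] remove the last logarithmic factor. These refinements need additional concentration theory and give different constants from those of [1].

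Another line of work compares the empirical minimizer with the population minimizer. Comparing two minimizers by quadratic growth is classical in optimization [8], and Raginsky and Recht [9] apply it to generalization. Sridharan et al. [10] use strong convexity to obtain fast rates for regularized objectives. Liang et al. [11] localize an empirical process by subtracting a quadratic offset, and Kanade et al. [12] derive exponential tails for the excess risk in this way. De Vito et al. [13] analyze regularized least squares through two sample means, one of vectors and one of Hilbert–Schmidt operators.

The argument in [1] follows the first line. It contains an invalid matrix estimate, and its last step yields a weaker inequality than the one stated. We know of no earlier complete proof of the stated inequality. In this article we prove it along the second line. The comparison of minimizers, the offset and the two sample means are borrowed from the works above. Our contribution is to add the offset with a small weight, so that the resulting supremum concentrates almost as well as the loss of a single function while its expectation is only $O(1/m)$ for $m$ examples.

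Section 2 fixes the notation, and Section 3 states the bounds. Section 4 compares our proof with the stability argument, and Section 5 concludes. The proofs of the bounds are in Appendices A and B and are independent of Section 4.

## 2 Preliminaries

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^m$, $m\ge2$, consist of independent examples with law $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $|y|\le M$ on $\mathcal Y$ and $M>0$. Let $K$ be a positive semidefinite kernel with $\kappa=\sup_xK(x,x)<\infty$, and let $\mathcal H$ be its reproducing kernel Hilbert space. With $K_x=K(x,\cdot)$ we have $f(x)=\langle f,K_x\rangle$, and hence $|f(x)|\le\sqrt\kappa\,\|f\|$. As in [1], measurability is taken for granted. It is automatic when $K$ is measurable and $\mathcal H$ is separable.

Fix $\lambda>0$ and write $\ell(f,z)=(f(x)-y)^2$. For a probability measure $\mu$ on $\mathcal Z$, put
$$J_\mu(f)=\mathbb E_\mu\,\ell(f,z)+\lambda\|f\|^2 .$$
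This is a continuous quadratic functional whose quadratic part is at least $\lambda\|f\|^2$. It therefore has a unique minimizer $f_\mu$, at which its derivative vanishes:
$$\lambda\langle f_\mu,h\rangle=\mathbb E_\mu\big[(y-f_\mu(x))\,h(x)\big]\qquad\text{for all }h\in\mathcal H. \tag{1}$$
We identify $S$ with its empirical measure, so $f_S$ is the output of regularized least squares. Its risk and empirical error are $R(S)=\mathbb E_P\,\ell(f_S,z)$ and $R_{\rm emp}(S)=\frac1m\sum_i\ell(f_S,z_i)$.

We use one concentration result.

**McDiarmid's inequality** [3]. Suppose that replacing any one example changes $Z(S)$ by at most $c/m$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+c\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

## 3 Generalization error bounds

We recall the stability notion of [1], state a bound that does not involve it, and deduce the bound of [1].

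### 3.1 Spectral perturbation stability

Let $\boldsymbol K=[K(x_j,x_k)]_{j,k=1}^m$, and let $\boldsymbol K^i$ be the same matrix with its $i$th row and column set to zero. Write $\sigma_j$ for the $j$th largest eigenvalue.

**Definition 1** ([1]). The kernel $K$ has $\beta$ spectral perturbation stability if $|\sigma_j(\boldsymbol K)-\sigma_j(\boldsymbol K^i)|\le\beta$ for all $S\in\mathcal Z^m$ and all $i,j\in\{1,\dots,m\}$.

The only consequence we need is $\beta\ge\kappa$, which comes from a sample consisting of one repeated point.

### 3.2 Bounds with and without spectral perturbation stability

**Theorem 1.** Let $a=\kappa/\lambda$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R(S)\le R_{\rm emp}(S)+\frac{4M^2a(a+2)}{m}+M^2\Big(a+\frac{15}{8}\Big)\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

*Proof.* See Appendix A.

A term-by-term comparison gives the main theorem of [1] as it is printed there.

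**Theorem 2** (Theorem 2 of [1]). Suppose that $K$ has $\beta$ spectral perturbation stability. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R(S)\le R_{\rm emp}(S)+2F(\beta+2\lambda)+C^2(\beta+2\lambda)^2+\Big(F(\beta+2\lambda)+C^2(\beta+2\lambda)^2+Q\Big)\sqrt{\frac{\ln(1/\delta)}{2m}},$$
where $C=\frac{\kappa M}{\lambda^2(m-1)}$, $F=\frac{2\kappa M^2}{\lambda^2(m-1)}$ and $Q=\frac{2\kappa^2M^2}{\lambda^2}+2M^2$.

*Proof.* See Appendix B.

Only the terms $2F(\beta+2\lambda)$ and $Q$ are needed. Moreover, the coefficient of the square root in Theorem 1 grows linearly in $\kappa/\lambda$, whereas $Q$ grows quadratically.

## 4 Comparison with the stability argument

This section describes the steps that our proof removes. It also recovers the auxiliary theorem of [1].

### 4.1 The steps removed

The argument of [1] has four stages.

1. It represents the solutions for $S$ and for $S^i$, the sample without $z_i$, by inverse matrices and compares them through a resolvent identity.
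2. It bounds $\|\boldsymbol K-\boldsymbol K^i\|$ by $\beta$.
3. It derives uniform stability of the loss with parameter $\gamma=F(\beta+2\lambda)+C^2(\beta+2\lambda)^2$.
4. It invokes Theorem 12 of [2], which itself rests on an exchange of examples and on McDiarmid's inequality.

Of these ingredients we keep only McDiarmid's inequality. In particular, we never compare the solutions for two neighboring samples.

Two of the stages also fail to give what is claimed. For stage 2, take $K\equiv1$. Definition 1 holds with $\beta=1$, but $\boldsymbol K-\boldsymbol K^i$ has a column of ones, so its norm is at least $\sqrt m$. In stage 4, the theorem of [2] multiplies the square root by $4m\gamma+Q$, whereas Theorem 2 asserts $\gamma+Q$. For $\kappa=\beta=\lambda=M=1$, these coefficients tend to $28$ and $4$ as $m\to\infty$. Theorem 1 gives $23/8$.

The second discrepancy cannot be removed by a sharper estimate of the bounded differences. Take $K\equiv1$, $\lambda=M=1$, and labels $\pm1$ with mean $-1/2$. If $\bar y$ is the average label in $S$, then $f_S=\bar y/2$ and
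$$R(S)-R_{\rm emp}(S)=\bar y\,(\bar y+\tfrac12).$$
Flipping one label in a sample of ones changes this quantity by $5/m-4/m^2$. McDiarmid's inequality applied directly to $R-R_{\rm emp}$ therefore gives a coefficient of at least $5-4/m$. This is why we apply it to an upper bound for $R-R_{\rm emp}$.

### 4.2 Stability of the solution

Theorem 1 of [1] is not needed for our proof. It is nevertheless true, and it follows directly from (1).

**Theorem 3.** For every $i$, we have $\|f_S-f_{S^i}\|_\infty\le\frac{\kappa M(\kappa+2\lambda)}{\lambda^2m}$.

*Proof.* Let $g=f_{S^i}$ and $h=f_S-g$. Equation (1) for $S^i$, tested against $g$, gives $\lambda\|g\|\le M\sqrt\kappa$. Subtracting $m-1$ times (1) for $S^i$ from $m$ times (1) for $S$ gives
$$m\lambda\|h\|^2+\sum_{j=1}^mh(x_j)^2=(y_i-g(x_i))h(x_i)-\lambda\langle g,h\rangle\le M\sqrt\kappa\,\Big(2+\frac\kappa\lambda\Big)\|h\| .$$
Drop the sum and use $\|h\|_\infty\le\sqrt\kappa\,\|h\|$. ∎

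Since $\beta\ge\kappa$, this implies the bound $\frac{\kappa M(\beta+2\lambda)}{\lambda^2(m-1)}$ stated in [1].

**Remark 1.** The smallest admissible $\beta$ is exactly $\kappa$. By Cauchy interlacing, the differences $\sigma_j(\boldsymbol K)-\sigma_j(\boldsymbol K^i)$ are nonnegative, and their sum over $j$ is $\operatorname{tr}\boldsymbol K-\operatorname{tr}\boldsymbol K^i=K(x_i,x_i)\le\kappa$. Thus no information is lost when Definition 1 is replaced by $\beta\ge\kappa$.

## 5 Conclusion

We have proved the generalization error bound of Liu and Liao with its stated constants, using the optimality of two minimizers, the variance of a sample mean and McDiarmid's inequality. The proof also shows that the spectral hypothesis can be dropped and that the confidence term need only be linear in $\kappa/\lambda$. The form of the squared loss makes the expectation of the supremum easy to bound. It would be of interest to find an equally short treatment of nonsmooth losses such as the hinge loss.

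## Appendix A Proof of Theorem 1

Replacing $(K,\lambda)$ by $(K/\lambda,1)$ leaves $J_\mu$ unchanged, and dividing the labels by $M$ divides $R$ and $R_{\rm emp}$ by $M^2$. We may therefore assume that $\lambda=M=1$ and $\kappa=a$.

Taking $h=f_\mu$ in (1) gives $\|f_\mu\|^2=\mathbb E_\mu[f_\mu(x)(y-f_\mu(x))]\le\frac14$. Hence $f_S$ and $f_P$ lie in the ball $B=\{f:\|f\|\le\frac12\}$, on which
$$0\le\ell(f,z)\le A:=\big(1+\tfrac12\sqrt a\big)^2 .$$
Put $\Delta(f)=J_P(f)-J_S(f)=\mathbb E_P\,\ell(f,z)-\frac1m\sum_i\ell(f,z_i)$, and define
$$Z=\sup_{f\in B}\Big\{\Delta(f)+\tfrac18\Big[\Delta(f)-\Delta(f_P)-2\|f-f_P\|^2\Big]\Big\}. \tag{A1}$$

**Domination.** Expanding $J_\mu$ at its minimizer gives $J_\mu(f)-J_\mu(f_\mu)\ge\|f-f_\mu\|^2$. Adding the cases $(\mu,f)=(P,f_S)$ and $(\mu,f)=(S,f_P)$ shows that the square bracket in (A1) is nonnegative at $f=f_S$. Hence
$$R(S)-R_{\rm emp}(S)=\Delta(f_S)\le Z .$$

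**Bounded differences.** For fixed $f\in B$, the example $z_i$ enters (A1) only through $-\frac1m\big(\frac98\ell(f,z_i)-\frac18\ell(f_P,z_i)\big)$. Replacing $z_i$ therefore changes $Z$ by at most $\frac{5A}{4m}$.

**Expectation.** Let $T_x$ be the self-adjoint rank-one operator $f\mapsto f(x)K_x$, so that $\ell(f,z)=\langle f,T_xf\rangle-2\langle f,yK_x\rangle+y^2$. Put
$$u=\mathbb E_P[yK_x]-\frac1m\sum_iy_iK_{x_i},\qquad V=\mathbb E_P[T_x]-\frac1m\sum_iT_{x_i},\qquad L=2\|u\|+\|V\|_{\rm HS},$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. For $f\in B$ we have $\|f+f_P\|\le1$, so
$$\Delta(f)-\Delta(f_P)=\langle f-f_P,\,V(f+f_P)-2u\rangle\le L\,\|f-f_P\| .$$
Substituting this into (A1) gives
$$Z\le\Delta(f_P)+\sup_{s\ge0}\Big\{\tfrac98Ls-\tfrac14s^2\Big\}=\Delta(f_P)+\tfrac{81}{64}L^2 .$$

In any Hilbert space, the average $\bar\xi$ of $m$ independent copies of $\xi$ satisfies $\mathbb E\|\bar\xi-\mathbb E\xi\|^2\le\mathbb E\|\xi\|^2/m$, because the cross terms vanish. Here $\|yK_x\|\le\sqrt a$ and $\|T_x\|_{\rm HS}=K(x,x)\le a$. The triangle inequality for root mean squares thus gives $\mathbb EL^2\le(2\sqrt a+a)^2/m=4aA/m$. Since $f_P$ does not depend on $S$, we have $\mathbb E\Delta(f_P)=0$, and so $\mathbb EZ\le\frac{81aA}{16m}$.

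**Conclusion.** By McDiarmid's inequality, with probability at least $1-\delta$,
$$R(S)-R_{\rm emp}(S)\le Z\le\frac{81aA}{16m}+\frac{5A}{4}\sqrt{\frac{\ln(1/\delta)}{2m}} .$$
Finally, $A=\frac34(a+2)-\frac12(\sqrt a-1)^2\le\frac34(a+2)$. Hence $\frac{81}{16}A\le\frac{243}{64}(a+2)\le4(a+2)$ and $\frac54A\le\frac{15}{16}(a+2)\le a+\frac{15}8$. ∎

## Appendix B Proof of Theorem 2

Apply Definition 1 to a sample whose inputs all equal $x$. The largest eigenvalues of $\boldsymbol K$ and $\boldsymbol K^i$ are $mK(x,x)$ and $(m-1)K(x,x)$, so $\beta\ge K(x,x)$. Taking the supremum over $x$ gives $\beta\ge\kappa$. With $a=\kappa/\lambda$, we obtain
$$2F(\beta+2\lambda)\ge\frac{4M^2a(a+2)}{m},\qquad Q=M^2\Big(a+\frac{15}8\Big)+2M^2\Big(a-\frac14\Big)^2\ge M^2\Big(a+\frac{15}8\Big).$$
The remaining terms in Theorem 2 are nonnegative, so its right-hand side is at least that of Theorem 1. ∎
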